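\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{ex}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\title{Two feature dimensions suffice: the layer-peeled model reaches the terminal phase from almost every initialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The implicit-bias account of neural collapse assumes that training has already separated the data. We prove this assumption for the unconstrained layer-peeled model (ULPM) with unregularized cross-entropy. For every number of classes $K$, all class sizes and every feature dimension $d\ge2$, gradient flow from almost every initialization drives the loss to zero. It then converges in direction to a KKT point of the minimum-norm separation problem, at which the features of each class coincide. No relation between $d$ and $K$ is required, and the statement is false for $d=1$.

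The obstacles to convergence are plateaus located at infinity, where the stable manifold theorem does not apply. We determine the possible heights of these plateaus and show that each has a direction of negative curvature. We then prove a saddle-avoidance theorem for diverging trajectories, which covers the usual smooth architectures at any depth and width and on any dataset: from almost every initialization, the smallest eigenvalue of the Hessian at time $t$ is at least $-t^{-1+o(1)}$. The exponent is optimal. The proofs use the recent non-oscillation theorem for definable gradient flows.
\end{abstract}

\section{Introduction}

Deep classifiers are commonly trained long after their training error has vanished. Papyan, Han and Donoho \cite{papyan} found that in this \emph{terminal phase} the last-layer features of each class merge into one point, and that these points and the classifiers form a regular simplex. They called this neural collapse. Much of its theory concerns layer-peeled models, in which the features are free variables \cite{mixon,fang,lusteiner,zhu}.

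Ji, Lu, Zhang, Deng and Su \cite{ji} argued that collapse comes from the loss and the dynamics, without any regularizer. They studied the unconstrained layer-peeled model (ULPM). They showed that \emph{if the loss ever falls below $\log2$}, then the limiting directions of gradient flow are KKT points of a minimum-norm separation problem. They left two questions open: whether the loss does fall below $\log 2$, and how to guarantee that the dynamics escape from saddles.

The first question is most delicate when there are more classes than feature dimensions, as in language models, retrieval and face recognition \cite{jiang,wu}. There are three difficulties.
\begin{enumerate}
\item Landscape analyses such as \cite{ji,zhu} find a descent direction in a feature dimension that is not yet in use. When $d<K-1$ there may be none.
\item A class whose classifier lies inside the convex hull of the other classifiers cannot be predicted from any feature \cite{demeter,grivas}. For a Gaussian initialization with $d=2$ and large $K$, most classes start in this position. Training has to bring every one of them to a vertex.
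\item A trajectory that fails need not approach a critical point. It can go to infinity while some classes are fitted and others are not. Theorems on the avoidance of strict saddles \cite{lee,panageas} say nothing about such trajectories.
\end{enumerate}
We show that the flow nevertheless succeeds whenever $d\ge2$. Table~\ref{tab} compares this with earlier results, and Section~\ref{sec:compare} gives details.

\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
Reference & Dimension & Initialization & Separation & Conclusion\\
\midrule
\cite{fang,lusteiner,zhu} & $d$ at least about $K$ & no dynamics & -- & optimum or landscape\\
\cite{jiang,alcala} & $d<K-1$ & no dynamics & -- & optimum on the sphere\\
\cite{ji,lyuli} & any & any & assumed & KKT limit points\\
\cite{garrod} & $d\ge K=2^m$ & Hadamard & proved & regular simplex\\
This paper & any $d\ge2$, any $K$ & almost every & proved & collapsed KKT limit\\
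\bottomrule
\end{tabular}
\caption{Results on layer-peeled models with the cross-entropy loss. The first two rows use a norm constraint or weight decay.}
\label{tab}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We remove the separation assumption from the theory of the ULPM for all $d\ge2$ (Theorem~\ref{thm:main}). The initialization may have any scale, the classes may be imbalanced, and no noise is added to the dynamics.
\item We describe the trajectories that fail. Their predictions become uniform on subsets of the classes, and their norm grows polynomially more slowly than $\sqrt t$ (Theorem~\ref{thm:plateau}). For $d\ge2$, their Hessian has an eigenvalue below $-t^{-1+\varepsilon}$ for some $\varepsilon>0$ (Theorem~\ref{thm:curv}).
\item We prove that curvature of this size is avoided from almost every initialization, whether or not the trajectory is bounded (Theorem~\ref{thm:avoid}). This holds for general smooth networks and requires neither homogeneity nor over-parameterization.
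\end{itemize}

\subsection{Related Works}
\paragraph{Implicit Bias of Gradient Descent:} Margin maximization was established for linear models in \cite{soudry}, for homogeneous networks in \cite{lyuli,jitel}, and for nearly homogeneous networks in \cite{cai}. The nonlinear results start from a time at which the loss is already small. Without that assumption, Kranz et al.\ \cite{kranz} show that gradient flow on a definable network either converges to a critical point or diverges, and that the loss tends to one of finitely many values. This does not decide which value is reached.

\paragraph{Loss Landscape Analysis:} Randomly initialized gradient methods do not converge to strict saddles \cite{lee,panageas}. The proofs apply the center-stable manifold theorem near a critical point. At infinity we use instead the regularity of definable gradient trajectories. This line of work includes the proof of Thom's gradient conjecture \cite{kmp}, its extension to all o-minimal structures and to infinity \cite{djk}, and the non-oscillation theorems \cite{nonoscan,nonosc}. We use the last of these as a black box.

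\section{Preliminaries and Problem Setup}
We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\lambda_{\min}$ for the smallest eigenvalue, and $[K]=\{1,\dots,K\}$.

\subsection{Preliminaries}
\emph{Definable} means definable in a fixed o-minimal structure on the real field that contains the exponential function; see \cite{vdd} for background. Such structures exist \cite{wilkie}, and one may also include the Gaussian error function \cite{speissegger}. The standard networks and losses are then definable. We rely on the following result from a recent preprint.

\begin{thm}[Non-oscillation \cite{nonosc}]\label{thm:no}
Let $F\in C^1(\R^n)$ and $A\subseteq\R^n$ be definable. Let $z$ be a $C^1$ curve on an interval with $\dot z=\nabla F(z)$. Then $z^{-1}(A)$ is a finite union of points and intervals.
\end{thm}

We call a subset of $\R^D$ \emph{thin} if it is covered by countably many Lipschitz images of subsets of $\R^{D-1}$. A thin set has Lebesgue measure zero, so any random initialization with a density avoids it almost surely.

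\subsection{Problem Setup}
There are $N$ samples with labels $y_i\in[K]$, where $K\ge2$. Class $k$ has index set $I_k$ and size $n_k\ge1$. The parameters are the classifiers $W=[w_1,\dots,w_K]^\top\in\R^{K\times d}$ and the features $H=[h_1,\dots,h_N]\in\R^{d\times N}$. Write $\theta=(W,H)\in\R^D$. The margins, the predicted probabilities and the sample losses are
\[
q_{ij}=\ip{w_{y_i}-w_j}{h_i},\qquad p_{ij}=\frac{e^{\ip{w_j}{h_i}}}{\sum_le^{\ip{w_l}{h_i}}},\qquad \ell_i=-\log p_{iy_i}.
\]
The ULPM and its gradient flow are
\begin{equation}\label{eq:ulpm}
\cL(\theta)=\sum_{i=1}^N\ell_i,\qquad \dot\theta=-\nabla\cL(\theta).
\end{equation}
The flow exists for all $t\ge0$, and the loss decreases to a limit $\cL_\infty\ge0$. The minimum-norm separation problem is
\begin{equation}\label{eq:svm}
\min_{W,H}\ \tfrac12\|W\|_F^2+\tfrac12\|H\|_F^2\quad\text{s.t.}\quad q_{ij}\ge1\ \text{ for all $i$ and all $j\ne y_i$}.
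\end{equation}
A feasible $\theta$ is a \emph{KKT point} if $\theta=\sum_{i}\sum_{j\ne y_i}\lambda_{ij}\nabla q_{ij}(\theta)$ for some $\lambda_{ij}\ge0$ that vanish whenever $q_{ij}(\theta)>1$.

\section{Main Results}

\begin{thm}[The terminal phase is reached]\label{thm:main}
Let $d\ge2$, and let $K$ and $n_1,\dots,n_K$ be arbitrary. For every initialization outside a closed thin set, the flow \eqref{eq:ulpm} satisfies $\cL(\theta(t))\to0$.
\end{thm}

\begin{rem}
Both restrictions are necessary. If $d=1$ and $K\ge3$, some $w_k$ lies weakly between two other classifiers. Each sample of class $k$ then has a nonpositive margin against one of them, so $\cL\ge\log2$ everywhere. For $d\ge2$ the exceptional set contains the origin and the trajectory of Example~\ref{ex}.
\end{rem}

The proof has three parts. Section~\ref{sec:first} uses first-order information to describe the limit of every trajectory. Section~\ref{sec:second} finds negative curvature along every trajectory with $\cL_\infty>0$. Section~\ref{sec:avoid} shows that such curvature occurs only from a thin set of initializations. Section~\ref{sec:nc} combines the three and describes the resulting geometry.

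\subsection{First--Order Analysis Without Separation}\label{sec:first}

\begin{thm}[Plateaus are quantized]\label{thm:plateau}
For every $d\ge1$ and every initialization, the following hold.
\begin{enumerate}
\item There are sets $S_k\subseteq[K]$ with $k\in S_k$ such that, for each $i\in I_k$, the vector $(p_{ij})_j$ converges to the uniform distribution on $S_k$. Hence $\cL_\infty=\sum_kn_k\log|S_k|$.
\item The limit $r=\lim_{t\to\infty}\log(1+\|\theta(t)\|)/\log t$ exists, and $r<1/2$.
\end{enumerate}
\end{thm}

We call class $k$ \emph{fitted} if $S_k=\{k\}$, and \emph{unfitted} otherwise.

\begin{rem}
The proof views the class averages of the $p_{ij}$ as the transition probabilities of a Markov chain on the classes. A small gradient in $H$ says that $k\mapsto w_k$ is nearly harmonic for this chain. A small gradient in $W$ says that the class sums of the features form a nearly invariant vector-valued measure. Together these force the product of a transition probability, the norm of a feature and the length of a jump to be small. The bound $r\le1/2$ holds for any gradient flow of a nonnegative function. It is the strict inequality that we need below.
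\end{rem}

\subsection{Second--Order Landscape Analysis at Infinity}\label{sec:second}

\begin{ex}[A plateau without a critical point]\label{ex}
Take $K=3$, $n_k=1$ and $d=2$, with standard basis $e_1,e_2$. Start from
\[
w_1=h_1=x e_1,\qquad w_2=h_2=0,\qquad w_3=h_3=-x e_1,\qquad x>0 .
\]
The flow preserves this form, with $\dot x=(p_{12}+2p_{13})x$. Thus $x\to\infty$ and
\[
\cL=\log3+2\log\big(1+e^{-x^2}+e^{-2x^2}\big)\to\log3 .
\]
The trajectory has no limit point, and no multiple of its limiting direction is feasible for \eqref{eq:svm}. However, setting $w_2=h_2=se_2$ changes the term $\log 3$ to $\log(1+2e^{-s^2})$ and leaves the other term as it is. So the plateau has negative curvature.
\end{ex}

In the example the direction $e_2$ is unused. The next theorem gives negative curvature on every plateau, including those on which all dimensions are occupied.

\begin{thm}[Every plateau is unstable]\label{thm:curv}
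Let $d\ge2$, and consider a trajectory of \eqref{eq:ulpm} with $\cL_\infty>0$. Put $\varepsilon=(1-2r)/4>0$. Then for all large $t$,
\[
\lambda_{\min}\big(\nabla^2\cL(\theta(t))\big)\le-t^{-1+\varepsilon}.
\]
\end{thm}

\begin{rem}
We test the Hessian by moving the classifier and one feature of an unfitted class orthogonally to the mean feature of that class. This is the only use of $d\ge2$. If the curvature bound fails, then all unfitted classes must have small mean features. The growth of $\|\theta\|$ then produces a large flux in the Markov chain, which can circulate only among fitted classes. We show that the classifiers on such a cycle would strictly decrease in one common direction, which is impossible.
\end{rem}

\subsection{Gradient Flow Avoids Saddles at Infinity}\label{sec:avoid}

In this subsection $\cL$ is a general loss.

\begin{thm}[Saddle avoidance without boundedness]\label{thm:avoid}
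Let $\cL\in C^3(\R^D)$ be definable and bounded below. Suppose that $\|\nabla^3\cL(\theta)\|\le C(1+\|\theta\|)^\kappa$ for some $C,\kappa\ge0$. Then for every initialization outside a thin set and every $\varepsilon>0$, the gradient flow of $\cL$ satisfies
\[
\lambda_{\min}\big(\nabla^2\cL(\theta(t))\big)>-t^{-1+\varepsilon}\qquad\text{for all large }t .
\]
\end{thm}

\begin{rem}
Smooth definable maps whose values and derivatives grow at most polynomially are closed under composition. The theorem therefore applies to the cross-entropy or square loss, on any finite dataset, of any network built from affine and convolutional layers, skip connections, softmax attention, layer or batch normalization with a positive stabilizing constant, and the activations tanh, sigmoid, softplus, SiLU and GELU.
\end{rem}

\begin{rem}
The exponent $-1$ cannot be improved. For $\cL(\theta)=\log(1+e^{-\|\theta\|^2})$ on $\R^2$, every nonzero trajectory diverges. The eigenvalue of the Hessian in the direction orthogonal to $\theta$ is $-\frac{d}{dt}\log\|\theta\|$. It is not integrable, so it is not $O(t^{-1-\varepsilon})$.
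\end{rem}

\begin{rem}
Near a finite saddle, two trajectories that differ in an unstable direction cannot both stay in a fixed neighborhood. At infinity we control the linearization only in a shrinking tube, and two trajectories on the same plateau may drift out of each other's tubes. So leaving the tube is no contradiction. We look instead at the speed at which it happens. Theorem~\ref{thm:no} implies that the $m$-th time derivative of each trajectory is $O(t^{1/2-m})$. For large $m$, two such curves cannot separate at an exponential rate $t^{-1+\varepsilon}$ when their distance is a fixed power of $t$.
\end{rem}

\subsection{Convergence to Collapsed Solutions}\label{sec:nc}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The loss \eqref{eq:ulpm} is smooth, nonnegative and definable. The derivatives of log-sum-exp are bounded, so Theorem~\ref{thm:avoid} applies with $\kappa=3$. By Theorem~\ref{thm:curv}, the initializations with $\cL_\infty>0$ lie in its thin exceptional set. By Theorem~\ref{thm:plateau}, $\cL_\infty=0$ if and only if $\cL(\theta(t))<\log2$ for some $t$. This is an open condition on $\theta(0)$.
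\end{proof}

Once the loss is below $\log 2$, the margin argument of \cite{lyuli,ji} applies and gives the following description. For a classifier $W$, let $\pi_k$ be the point of $\conv\{w_j:j\ne k\}$ closest to $w_k$, and let $\delta_k=\|w_k-\pi_k\|$.

\begin{cor}\label{cor}
Let $d\ge2$. For every initialization outside a closed thin set, $\cL(\theta(t))=\Theta(1/(t\log t))$ and $\|\theta(t)\|^2=\Theta(\log t)$. Moreover, $\theta(t)/\|\theta(t)\|$ converges to a positive multiple of a KKT point of \eqref{eq:svm}. At this point every $w_k$ is a vertex of $\conv\{w_1,\dots,w_K\}$, with $\delta_k>0$, and
\[
h_i=\frac{w_k-\pi_k}{\delta_k^2}\qquad\text{for all }k\in[K],\ i\in I_k .
\]
\end{cor}

In particular, the features of each class collapse to one point. The objective of \eqref{eq:svm} at the limit equals $\frac12\sum_k(\|w_k\|^2+n_k\delta_k^{-2})$. This is an unnormalized counterpart of the softmax-code problem of \cite{jiang}, which maximizes $\min_k\delta_k$ over unit vectors.

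\section{Conclusion and Discussion}

\subsection{Conclusion}
In the ULPM, interpolation and the collapse of within-class variability follow from cross-entropy and gradient flow alone. Two feature dimensions are enough for any number of classes. The plateaus that could prevent this are unstable, and the instability is strong enough to make them unreachable from almost every initialization. The last implication holds for smooth networks in general. For such a network, almost sure convergence to zero loss follows from an estimate of the form given in Theorem~\ref{thm:curv}.

\subsection{Relationship with Other Results on Neural Collapse}\label{sec:compare}
The closest work is \cite{ji}. Theorem~\ref{thm:main} proves the hypothesis of its Theorem~3.2 for almost every initialization. Its authors suggest adding noise to escape from saddles. For the purpose of reaching the terminal phase, a random initialization is enough.

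Garrod, Keating and Thrampoulidis \cite{garrod} prove convergence of \eqref{eq:ulpm} to the regular simplex without assuming separation. They treat balanced classes with $d\ge K=2^m$, and initializations that are diagonal in a Hadamard basis. These initializations form a set of measure zero. In that setting they identify the limit exactly, which we do not. Their sequel \cite{garrod2} studies the effect of depth.

For $d<K-1$, Jiang et al.\ \cite{jiang} and Alcala et al.\ \cite{alcala} study global minimizers with normalized features. We are not aware of an earlier result in this range that proves convergence of the unregularized flow to zero loss from generic initializations. Demeter, Kimmel and Downey \cite{demeter} pointed out that a low-dimensional softmax layer can make some classes impossible to predict. Grivas, Bogoychev and Lopez \cite{grivas} found that trained models rarely have such classes. Corollary~\ref{cor} shows that in the ULPM training almost surely removes all of them.

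\appendix

\section{Elements of tame calculus}\label{app:tame}

Let $\cL\in C^2(\R^D)$ be definable and bounded below, and fix a trajectory of its gradient flow. Unless stated otherwise, estimates hold for all large $t$. The constants $c,C>0$ and those in $O(\cdot)$ may depend on the trajectory, but not on $t$. Put
\[
\rho=1+\|\theta\|,\qquad g=\|\nabla\cL(\theta)\|=\|\dot\theta\|,\qquad\eta=\rho^2/t .
\]
Since $\frac d{dt}\cL=-g^2$, the function $g^2$ is integrable. By Cauchy--Schwarz, $\|\theta(t)-\theta(T)\|^2\le t\int_T^tg^2$. Hence the flow exists for all time, and $\eta\to0$.

Call a function of $t$ \emph{tame} if for large $t$ it equals $G(t,\theta(t))$ with $G$ definable. A definable function of tame functions is tame. The first part of the next lemma says that tame functions form a Hardy field. The other parts are standard facts about such fields \cite{rosenlicht}.

\begin{lem}\label{lem:tame}
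Let $\varphi$ and $\psi$ be tame.
\begin{enumerate}
\item[(T1)] For large $t$, $\varphi$ has constant sign and is $C^1$ with tame derivative. Hence it is eventually monotone and has a limit in $[-\infty,\infty]$.
\item[(T2)] If $\varphi$ is integrable at infinity, then $\varphi=o(1/(t\log t))$. This applies to the derivative of a bounded tame function.
\item[(T3)] If $\psi\to\infty$, or if $\varphi,\psi\to0$ and $\psi\ne0$, then $\lim\dot\varphi/\dot\psi=\lim\varphi/\psi$.
\item[(T4)] If $\varphi>0$, then $\lim t\dot\varphi/\varphi=\lim\log\varphi/\log t$.
\end{enumerate}
Moreover, $g=O(\rho/t)$, and $\|\theta^{(m)}(t)\|=O(t^{1/2-m})$ for each $m\ge0$.
\end{lem}

\begin{proof}
The curve $z(t)=(t,\theta(t))$ solves $\dot z=\nabla F(z)$ for $F(s,\theta)=s-\cL(\theta)$. Write $\varphi=G\circ z$. Partition $\R^{1+D}$ into finitely many definable $C^1$ submanifolds, on each of which $G$ is $C^1$ and has constant sign \cite{vdd}. By Theorem~\ref{thm:no}, $z$ eventually stays in one of them, say $M$. Then $\nabla F(z)$ is tangent to $M$, and $\dot\varphi=d(G|_M)_z(\nabla F(z))$ is a definable function of $z$. This proves (T1).

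The function $|\varphi|\,t\log t$ has a limit, and a nonzero limit contradicts integrability. This proves (T2). In (T3), the ratio $\dot\varphi/\dot\psi$ has a limit by (T1), so l'H\^opital's rule applies. Part (T4) is (T3) for $\log\varphi$ and $\log t$.

If $\rho$ is bounded, (T2) gives $g=o(1/t)$. Otherwise $\rho\to\infty$. Then (T3) gives $g=O(\dot\rho)$, and (T4) gives $\dot\rho=O(\rho/t)$. The last bound holds for $m=0$. It follows for all $m$ by induction, applying (T3) to each coordinate with $\psi=t^{1/2-m}$.
\end{proof}

\section{Omitted proofs from Section~\ref{sec:first}}\label{app:first}

We return to the ULPM. Since $\ell_i\le\cL(\theta(0))$, we have
\begin{equation}\label{eq:pq}
p_{ij}=e^{-\ell_i-q_{ij}},\qquad 0\le\ell_i\le C,\qquad q_{ij}\ge-C .
\end{equation}
With $J_{kj}=\sum_{i\in I_k}p_{ij}h_i$, the flow reads
\begin{equation}\label{eq:flow}
\dot h_i=\sum_jp_{ij}(w_{y_i}-w_j),\qquad \dot w_k=\sum_j(J_{kj}-J_{jk}).
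\end{equation}
In particular, by Lemma~\ref{lem:tame},
\begin{equation}\label{eq:radial}
\sum_jp_{ij}q_{ij}=\ip{h_i}{\dot h_i}=O(\eta).
\end{equation}
Also $\ip{W}{\dot W}=\sum_{i,j}p_{ij}q_{ij}=\ip{H}{\dot H}$, which is the familiar conservation of $\|W\|_F^2-\|H\|_F^2$.

Let $\bar h_k$, $\bar p_{kj}$ and $\bar q_{kj}$ be the averages of $h_i$, $p_{ij}$ and $q_{ij}$ over $i\in I_k$. Note that $p_{ij}\le n_k\bar p_{kj}$. Put $\xi_i=h_i-\bar h_{y_i}$, and define $f\ge0$ by
\[
f^2=\sum_{i<i',\ y_i=y_{i'}}\ \sum_j(p_{ij}-p_{i'j})(\log p_{ij}-\log p_{i'j}).
\]
Every term of this sum is nonnegative. We first control the differences within a class.

\begin{lem}\label{lem:within}
We have $\|\xi_i\|\le C$ and $f^2=o(1/(t\log t))$. For $i,i'\in I_k$,
\[
|p_{ij}-\bar p_{kj}|\le Cf\sqrt{\bar p_{kj}},\qquad \Var_{j\sim p_i}\ip{w_j}{h_i-h_{i'}}\le C\rho f^2,
\]
where $j\sim p_i$ means that $j$ is drawn with probability $p_{ij}$.
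\end{lem}

\begin{proof}
The numbers $\Delta_j=\log p_{ij}-\log p_{i'j}$ differ from $\ip{w_j}{h_i-h_{i'}}$ by a quantity independent of $j$. So \eqref{eq:flow} gives
\[
\tfrac12\tfrac d{dt}\|h_i-h_{i'}\|^2=-\sum_j(p_{ij}-p_{i'j})\Delta_j\le0 .
\]
Thus the $\xi_i$ are bounded and $f^2$ is integrable, and (T2) applies. The bound on $p_{ij}-\bar p_{kj}$ follows from the inequality $(x-y)^2\le\max(x,y)(x-y)(\log x-\log y)$.

Finally, the variance is at most $\sum_jp_{ij}\Delta_j^2$. We have $|\Delta_j|\le2\max_l|\ip{w_l}{h_i-h_{i'}}|\le C\rho$ and
\[
(p_{ij}-p_{i'j})\Delta_j=p_{ij}(1-e^{-\Delta_j})\Delta_j\ge\frac{p_{ij}\Delta_j^2}{1+|\Delta_j|}.
\]
Summing over $j$ gives the last bound.
\end{proof}

For a unit vector $v\in\R^d$ we can therefore write
\begin{equation}\label{eq:split}
\ip{v}{J_{kj}}=\mu_k\bar p_{kj}+F_{kj},\qquad \mu_k=n_k\ip v{\bar h_k},\qquad |F_{kj}|\le Cf\sqrt{\bar p_{kj}}\,\max_{i\in I_k}|\ip v{\xi_i}|,
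\end{equation}
where $F_{kj}=\sum_{i\in I_k}(p_{ij}-\bar p_{kj})\ip v{\xi_i}$. The constant does not depend on $v$.

The next lemma is a quantitative form of two classical facts about finite Markov chains. The absolute value of an invariant signed measure is invariant, and a harmonic function is constant on each recurrent class.

\begin{lem}\label{lem:markov}
Let $\omega_{kj}\ge0$ and $\mu,u\in\R^K$. Define
\[
a_k=\sum_j(\mu_k\omega_{kj}-\mu_j\omega_{jk}),\quad \hat a_k=\sum_j(|\mu_k|\omega_{kj}-|\mu_j|\omega_{jk}),\quad b_k=\sum_j\omega_{kj}(u_k-u_j).
\]
Then $\|\hat a\|_1\le2\|a\|_1$, and for all $k,j$,
\[
|\mu_k|\,\omega_{kj}\,|u_k-u_j|\le4\|u\|_\infty\|a\|_1+\sum_l|\mu_lb_l| .
\]
\end{lem}

\begin{proof}
The triangle inequality gives $\hat a_k\le|a_k|$. Since $\sum_k\hat a_k=0$, the first claim follows.

Fix $k$, and put $\phi_l=|u_l-u_k|$ and $\Gamma_l=\sum_j\omega_{lj}(\phi_j-\phi_l)$. Convexity of the absolute value gives $\Gamma_l\ge-|b_l|$. Also $\Gamma_k=\sum_j\omega_{kj}|u_j-u_k|$. The second claim now follows from
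\[
\sum_l|\mu_l|\Gamma_l=-\sum_l\phi_l\hat a_l\le4\|u\|_\infty\|a\|_1 .\qedhere
\]
\end{proof}

Let $W_c$ be $W$ with the mean row subtracted from each row, and let $\sigma_1^2\ge\dots\ge\sigma_d^2$ be the eigenvalues of $W_c^\top W_c$. Each $\rho\sigma_s$ has a limit by (T1). Let $P=P(t)$ be the orthogonal projection onto the eigenvectors for which this limit is nonzero. Then $\|(I-P)(w_k-w_j)\|=o(1/\rho)$, and so
\begin{equation}\label{eq:P}
\bar q_{kj}=\ip{P\bar h_k}{P(w_k-w_j)}+o(1),\qquad \|Px\|\le C\rho\|W_cx\|\quad\text{for all }x\in\R^d .
\end{equation}

\begin{lem}\label{lem:key}
For all $k,j$, we have $\bar p_{kj}\,\|P\bar h_k\|\,\|P(w_k-w_j)\|=O(\eta)$.
\end{lem}

\begin{proof}
Fix a large $t$, and assume $P\ne0$. Choose a unit vector $v$ in the range of $P$ such that $|\ip vx|\ge c\|Px\|$ for each of the vectors $x=\bar h_k$ and $x=w_k-w_j$. A uniformly random $v$ does this with positive probability if $c=c(K,d)$ is small. Use the notation \eqref{eq:split}, and put $u_k=\ip v{w_k}$. It suffices to show that
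\[
Q:=\max_{k,j}|\mu_k|\,\bar p_{kj}\,|u_k-u_j|=O(\eta).
\]

Let $\delta=1/(4K^2)$. We claim that
\begin{equation}\label{eq:F}
|F_{kj}|\le\delta|\mu_k|\bar p_{kj}+C\rho f^2 .
\end{equation}
Suppose first that $\|P\bar h_k\|\ge1/\rho$. Then $|\mu_k|\ge c/\rho$, and the claim follows from
\[
Cf\sqrt{\bar p_{kj}}\le\delta|\mu_k|\bar p_{kj}+\frac{C^2f^2}{4\delta|\mu_k|}.
\]
Suppose next that $\|P\bar h_k\|<1/\rho$. Then $\bar q_{kl}\le C$ for all $l$, by \eqref{eq:P}. By \eqref{eq:pq}, it follows that $q_{il}\le C$ and $p_{il}\ge c$ for all $i\in I_k$ and all $l$. Hence $|\log p_{il}-\log p_{i'l}|\le Cf$ for $i,i'\in I_k$. Subtracting the mean over $l$ gives $\|W_c(h_i-h_{i'})\|\le Cf$. So $|\ip v{\xi_i}|\le C\rho f$ by \eqref{eq:P}, and \eqref{eq:F} follows from \eqref{eq:split}.

By \eqref{eq:F}, there are numbers $\omega_{kj}$ with
\[
|\omega_{kj}-\bar p_{kj}|\le\delta\bar p_{kj},\qquad \ip v{J_{kj}}=\mu_k\omega_{kj}+O(\rho f^2).
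\]
Apply Lemma~\ref{lem:markov} to $\omega,\mu,u$. By \eqref{eq:flow}, $a_k=\ip v{\dot w_k}+O(\rho f^2)=O(\rho/t)$. Also $\sum_j\bar p_{kj}(u_k-u_j)=\ip v{\frac{d}{dt}\bar h_k}=O(\rho/t)$, so $|\mu_kb_k|\le C\eta+\delta KQ$. The lemma gives $(1-\delta)Q\le C\eta+\delta K^2Q$. Hence $Q=O(\eta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
Each $p_{ij}$ converges by (T1). Since $f\to0$, the limit is the same for all $i\in I_k$. Let $S_k$ be the set of $j$ for which it is positive. By \eqref{eq:pq}, $k\in S_k$.

Let $i\in I_k$. If $j\in S_k$, then $q_{ij}=\log(p_{ik}/p_{ij})$ has the same limit as $\bar q_{kj}$. This limit is $0$ by Lemma~\ref{lem:key}, \eqref{eq:P} and $\eta\to0$. This proves the first part.

If $j\notin S_k$, then $q_{ij}\to\infty$ for all $i\in I_k$. So $q_{ij}\le n_k\bar q_{kj}\le2n_k\|P\bar h_k\|\|P(w_k-w_j)\|$, and Lemma~\ref{lem:key} gives
\begin{equation}\label{eq:tail}
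p_{ij}\le p_{ij}q_{ij}=O(\eta)\qquad(i\in I_k,\ j\notin S_k).
\end{equation}
Let $m=\sum_{j\in S_k}p_{ij}=1-O(\eta)$. By Jensen's inequality, \eqref{eq:pq} and \eqref{eq:tail},
\[
-\sum_jp_{ij}\log p_{ij}\le m\log\frac{|S_k|}{m}+\sum_{j\notin S_k}p_{ij}(\ell_i+q_{ij})\le\log|S_k|+O(\eta).
\]
The left side equals $\ell_i+\sum_jp_{ij}q_{ij}$. Using \eqref{eq:radial} and summing over $i$, we obtain
\begin{equation}\label{eq:excess}
\int_t^\infty g^2=\cL(\theta(t))-\cL_\infty\le C\eta(t).
\end{equation}

The limit $r$ exists by (T1), and $r\le1/2$ because $\eta\to0$. Suppose that $r=1/2$. By (T4), $g\ge\dot\rho\ge\rho/(3t)$ and $t\dot\eta/\eta\to0$. So for each fixed $M>1$ and all large $t$, we have $\eta(s)\ge\eta(t)/2$ on $[t,Mt]$. Therefore
\[
\int_t^\infty g^2\ge\int_t^{Mt}\frac{\eta(s)}{9s}\,ds\ge\frac{\log M}{18}\,\eta(t).
\]
For large $M$ this contradicts \eqref{eq:excess}.
\end{proof}

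\section{Omitted proofs from Section~\ref{sec:second}}

\begin{proof}[Proof of Theorem~\ref{thm:curv}]
We keep the notation of Appendix~\ref{app:first}. Put $\lambda=t^{-1+\varepsilon}$, and suppose that the conclusion fails. By (T1), $\nabla^2\cL\succeq-\lambda I$ for all large $t$. Define
\[
\chi=g+f+\frac1{\sqrt t\,\log t},\qquad \Phi=\frac{\rho\eta}{\log t}=\frac{\rho^3}{t\log t}.
\]
We have $\rho=t^{r+o(1)}$ with $r<1/2$. Together with (T2) and Lemma~\ref{lem:within}, this gives
\begin{equation}\label{eq:scales}
\chi^2=o\Big(\frac1{t\log t}\Big),\quad \rho\chi\log t\to0,\quad \eta=o(\rho\chi),\quad \lambda=o(\rho^{-2}),\quad\lambda=o(\chi).
\end{equation}
Since $\cL_\infty>0$, at least one class is unfitted.

\medskip\noindent\textbf{Step 1: what the Hessian bound says.}
For $\alpha,\beta\in\R^d$, put
\[
A_k(\alpha)=\sum_{m=1}^Np_{mk}\ip\alpha{h_m}^2,\qquad B_i(\beta)=\Var_{j\sim p_i}\ip\beta{w_j}.
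\]
Let $k$ be unfitted and $i\in I_k$. Move $w_k$ with velocity $\alpha$ and $h_i$ with velocity $\beta$. For $m\ne i$, the second derivative of $\ell_m$ is $p_{mk}(1-p_{mk})\ip\alpha{h_m}^2$. That of $\ell_i$ is
\[
\Var_{j\sim p_i}\big(\ip\beta{w_j}+\mathbf 1_{j=k}\ip\alpha{h_i}\big)-2(1-p_{ik})\ip\alpha\beta .
\]
Hence
\[
-\lambda(\|\alpha\|^2+\|\beta\|^2)\le2A_k(\alpha)+2B_i(\beta)-2(1-p_{ik})\ip\alpha\beta .
\]
Replace $(\alpha,\beta)$ by $(x\alpha,y\beta)$ and take the discriminant in $(x,y)$. Since $1-p_{ik}\ge1/3$ by Theorem~\ref{thm:plateau}, we get
\begin{equation}\label{eq:stab}
\tfrac19\ip\alpha\beta^2\le\big(2A_k(\alpha)+\lambda\|\alpha\|^2\big)\big(2B_i(\beta)+\lambda\|\beta\|^2\big).
\end{equation}
Take $\alpha=\beta$ of unit length. As $A_k(\alpha)\le\rho^2$ and $\lambda=o(\rho^{-2})$, we find $\|W_c\beta\|^2\ge B_i(\beta)\ge c\rho^{-2}$. Thus $P=I$, and Lemma~\ref{lem:key} becomes
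\begin{equation}\label{eq:key}
\bar p_{kj}\,\|\bar h_k\|\,\|w_k-w_j\|\le C\eta\qquad\text{for all classes }k,j .
\end{equation}

\medskip\noindent\textbf{Step 2: balance of fluxes.}
Let $v$ be any unit vector; the constants in this step do not depend on it. Apply Lemma~\ref{lem:markov} with $\omega=\bar p$ and $\mu_k=n_k\ip v{\bar h_k}$. By \eqref{eq:flow} and \eqref{eq:split},
\begin{equation}\label{eq:bal}
\|a\|_1+\|\hat a\|_1\le C\chi .
\end{equation}
Since $\sum_j\bar p_{kj}=1$, the bound on $\hat a_k$ gives, for every class $k$,
\begin{equation}\label{eq:in}
\sum_l\bar p_{lk}\,|\ip v{\bar h_l}|\le C\big(|\ip v{\bar h_k}|+\chi\big).
\end{equation}
Writing $h_m=\bar h_{y_m}+\xi_m$, we deduce
\begin{equation}\label{eq:A}
A_k(v)\le C\rho\big(|\ip v{\bar h_k}|+\chi\big)+2\sum_mp_{mk}\ip v{\xi_m}^2\le C\big(1+\rho|\ip v{\bar h_k}|\big).
\end{equation}
Now let $l$ be unfitted and $m,m'\in I_l$. Use \eqref{eq:stab} for this class and the sample $m$, with $\alpha=v$ and $\beta=h_m-h_{m'}$. By Lemma~\ref{lem:within} and \eqref{eq:scales}, its second factor is at most $C(\rho f^2+\lambda)\le C\chi$. Its first factor is bounded by \eqref{eq:A}. Averaging over $m'$ gives
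\begin{equation}\label{eq:noise}
\ip v{\xi_m}^2\le C\chi\big(1+\rho|\ip v{\bar h_l}|\big)\qquad(m\in I_l,\ l\text{ unfitted}).
\end{equation}

\medskip\noindent\textbf{Step 3: unfitted classes have small mean features.}
Let $k$ be unfitted and $i\in I_k$. Since $d\ge2$, there is a unit vector $v\perp\bar h_k$. By \eqref{eq:in}, $\bar p_{lk}|\ip v{\bar h_l}|\le C\chi$ for all $l$. We now bound the sum over $m$ in \eqref{eq:A}.
\begin{itemize}
\item If the class of $m$ is unfitted, \eqref{eq:noise} gives $p_{mk}\ip v{\xi_m}^2\le C\chi(1+\rho\chi)\le C\chi$.
\item If the class of $m$ is fitted, \eqref{eq:tail} gives $p_{mk}\ip v{\xi_m}^2\le C\eta\le C\rho\chi$.
\end{itemize}
So $A_k(v)\le C\rho\chi$. By \eqref{eq:stab} with $\alpha=\beta=v$, and by \eqref{eq:scales},
\[
\frac c{\rho\chi}\le B_i(v)\le\sum_jp_{ij}\|w_j-w_k\|^2\le C\rho\sum_j\bar p_{kj}\|w_j-w_k\| .
\]
The right side is at most $C\rho^2$, so $\rho^3\chi\ge c$. In particular $r\ge1/6$, and $\chi\le C\rho^3\chi^2$. Multiplying the same display by $\|\bar h_k\|$ and using \eqref{eq:key} gives $\|\bar h_k\|\le C(\rho\chi)\rho\eta$. By \eqref{eq:scales}, we conclude that
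\begin{equation}\label{eq:small}
\chi=o(\Phi),\qquad \|\bar h_k\|=o(\Phi)\quad\text{for every unfitted }k .
\end{equation}

\medskip\noindent\textbf{Step 4: a fitted class emits a large flux.}
Since $\rho\to\infty$ and $\|W\|_F^2-\|H\|_F^2$ is constant, (T1) provides a fixed sample $m$ with $\|h_m\|\ge c\rho$. Its class $k_0$ has $\|\bar h_{k_0}\|\ge c\rho$. As $\Phi=o(\rho)$, this class is fitted by \eqref{eq:small}. By (T4) and $r>0$,
\[
\sum_{j\ne k_0}p_{mj}q_{mj}=\ip{h_m}{\dot h_m}=(r+o(1))\frac{\|h_m\|^2}t\ge c\eta .
\]
Because $p_{mj}\le e^{-q_{mj}}$, the terms with $q_{mj}\ge2\log t$ contribute $O(t^{-2}\log t)=o(\eta)$. So, by (T1), there is a fixed $k_1\ne k_0$ with $p_{mk_1}\ge c\eta/\log t$.

From now on let $v=\bar h_{k_0}/\|\bar h_{k_0}\|$ and $\nu_k=n_k\max(\ip v{\bar h_k},0)$. For $k\ne j$, call $\nu_k\bar p_{kj}$ the \emph{flux} of the edge $k\to j$. Call the edge \emph{heavy} if $\lim\nu_k\bar p_{kj}/\Phi>0$. The limit exists by (T1), so every other edge has flux $o(\Phi)$. We have just shown that $k_0\to k_1$ is heavy.

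Since $\nu=(\mu+|\mu|)/2$, \eqref{eq:bal} and \eqref{eq:small} show that the flux into any set of classes equals the flux out of it, up to $o(\Phi)$. Consider the set of classes reachable from $k_1$ along heavy edges, including $k_1$. No heavy edge leaves this set, so no heavy edge enters it. It therefore contains $k_0$. Hence there is a directed cycle of heavy edges through $k_0$.

\medskip\noindent\textbf{Step 5: the cycle cannot close.}
Let $k\to j$ be an edge of the cycle. Then $\|\bar h_k\|\ge c\Phi$, so $k$ is fitted by \eqref{eq:small}. Recall that $\eta=t^{2r-1+o(1)}$ with $2r<1$. By \eqref{eq:tail} and \eqref{eq:pq}, $q_{ij}\ge c\log t$ for all $i\in I_k$. Together with \eqref{eq:key} and heaviness, this gives
\begin{equation}\label{eq:edge}
\bar q_{kj}\ge c\log t,\qquad \|w_k-w_j\|\le\frac{C\eta}\Phi=\frac{C\log t}\rho .
\end{equation}
Apply \eqref{eq:in} to the class $j$ and any unit vector $v'\perp\bar h_j$. It gives
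\[
\frac{|\ip{v'}{\bar h_k}|}{\|\bar h_k\|}\le\frac{C\chi}{\bar p_{kj}\|\bar h_k\|}\le\frac{C\chi}\Phi\to0 .
\]
So the lines spanned by consecutive mean features on the cycle make an angle $o(1)$. The cycle passes through $k_0$, so each of these lines makes an angle $o(1)$ with the line spanned by $v$. That is, $\bar h_k=\ip v{\bar h_k}v+o(\rho)$. By \eqref{eq:edge},
\[
c\log t\le\bar q_{kj}=\ip v{\bar h_k}\ip v{w_k-w_j}+o(\log t).
\]
Heaviness implies $\ip v{\bar h_k}>0$. Hence $\ip v{w_k}>\ip v{w_j}$ for every edge of the cycle and all large $t$. Summing around the cycle gives a contradiction.
\end{proof}

\section{Omitted proof from Section~\ref{sec:avoid}}

The proof combines the classical invariant-cone argument of Hadamard and Perron with the derivative bounds of Lemma~\ref{lem:tame}. The idea that small high-order time derivatives single out a slow manifold is known in singular perturbation theory; see \cite{gear}.

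\begin{proof}[Proof of Theorem~\ref{thm:avoid}]
\textbf{Step 1: countably many families.}
Consider a trajectory that violates the conclusion. Let $\zeta_1(t)\ge\dots\ge\zeta_D(t)$ be the eigenvalues of $M(t)=-\nabla^2\cL(\theta(t))$. They are tame. So each exponent $\lim\log\max(\zeta_j,0)/\log t$ exists in $[-\infty,\infty]$, and the first exponent exceeds $-1$.

Choose rationals $-1<a<b<0$ such that $b$ is below the first exponent and $[a,b]$ contains no exponent. For large $t$, no eigenvalue of $M(t)$ lies in $(t^a,t^b)$, and at least one is $\ge t^b$. Let $\Pi(t)\ne0$ be the spectral projection for the eigenvalues $\ge t^b$. Its entries are bounded and tame, so $\|\dot\Pi\|=o(1/t)$ by (T2).

Put $s=\kappa+2$ and $m=\lceil(s+2)/(1+b)\rceil$. For an integer $T\ge1$, let $\mathcal F(a,b,T)$ be the family of all trajectories with the following properties on $[T,\infty)$:
\begin{itemize}
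\item $M(t)$ has no eigenvalue in $(t^a,t^b)$, and the projection $\Pi(t)$ is nonzero and $C^1$, with $\|\dot\Pi(t)\|\le1/t$;
\item $\theta$ is $C^m$, with $\|\theta(t)\|\le t$ and $\|\theta^{(m)}(t)\|\le t^{1-m}$.
\end{itemize}
By Lemma~\ref{lem:tame}, every violating trajectory belongs to one of these countably many families. The families increase with $T$, so we may assume that $T$ is large in terms of $a$, $b$ and $\cL$. Fix one family. From here on, constants are uniform over it.

\medskip\noindent\textbf{Step 2: an invariant cone.}
Let $\theta$ and $\tilde\theta$ be distinct trajectories of the family, and put $u=\tilde\theta-\theta$. By uniqueness of solutions, $u$ never vanishes. Let $M$ and $\Pi$ refer to $\theta$. By Taylor's formula,
\[
\dot u=Mu+R,\qquad \|R\|\le C(1+t)^\kappa\|u\|^2 .
\]
So $\|R\|\le\|u\|/t$ whenever $t\ge T$ and $\|u\|\le t^{-s}$. At such times, $X=\ip u{\Pi u}$ and $Y=\ip u{(I-\Pi)u}$ satisfy
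\[
\dot X\ge2t^bX-\frac3t\|u\|^2,\qquad \dot Y\le2t^aY+\frac3t\|u\|^2 .
\]
If also $X\ge Y$, then $\|u\|^2\le2X$. Since $-1<a<b$ and $T$ is large, we then have
\begin{equation}\label{eq:cone}
\dot X-\dot Y\ge\Big(2t^b-2t^a-\frac{12}t\Big)X>0,\qquad \dot X\ge t^bX .
\end{equation}
Thus the condition $X\ge Y$ persists for as long as $\|u\|\le t^{-s}$.

\medskip\noindent\textbf{Step 3: nearby trajectories of the family do not start in the cone.}
We claim that there is $\delta>0$, depending only on the family, such that $\|u(T)\|\le\delta$ implies $X(T)<Y(T)$.

Let $T'\ge2T$ be a large constant. The Hessian is bounded on the ball of radius $T'$. So by Gr\"onwall's inequality we can choose $\delta$ such that $\|u(T)\|\le\delta$ forces $\|u(t)\|<t^{-s}$ on $[T,T']$. Suppose that $\|u(T)\|\le\delta$ and $X(T)\ge Y(T)$. By \eqref{eq:cone}, $X$ increases while $\|u\|\le t^{-s}$. Hence there is a first time $t_1>T'$ with $\|u(t_1)\|=t_1^{-s}$. Since $b<0$, integrating \eqref{eq:cone} gives
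\[
\|u(t)\|^2\le2X(t)\le2\,t_1^{-2s}\exp\big(-(t_1-t)\,t_1^b\big)\qquad(T\le t\le t_1).
\]

Put $\tau=2(m+2)(\log2)\,t_1^{-b}$. As $-b<1$ and $T'$ is large, $m\tau\le t_1/2$. For $1\le j\le m$, the last display gives $\|u(t_1-j\tau)\|\le2^{-m-1}t_1^{-s}$. So the $m$-th finite difference of $u$ is dominated by its first term:
\[
\Big\|\sum_{j=0}^m(-1)^j\binom mju(t_1-j\tau)\Big\|\ge\tfrac12\,t_1^{-s}.
\]
On the other hand, the same difference is at most
\[
\tau^m\sup_{[t_1/2,\,t_1]}\|u^{(m)}\|\le C\,t_1^{-bm}\,t_1^{1-m}\le C\,t_1^{-s-1},
\]
by the choice of $m$. This constant $C$ depends only on $m$. The two bounds contradict each other if $T'>2C$, which proves the claim.

\medskip\noindent\textbf{Step 4: thinness.}
Let $Z$ be the set of positions at time $T$ of the trajectories of the family. For $z\in Z$, choose a unit vector $e_z$ in the range of the corresponding $\Pi(T)$. By Step 3,
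\[
|\ip{e_z}{z'-z}|\le\|z'-z\|/\sqrt2\qquad\text{whenever }z,z'\in Z\text{ and }\|z'-z\|\le\delta .
\]
The set $Z$ is bounded. Split it into finitely many pieces of diameter at most $\delta$, on each of which $e_z$ is within $1/10$ of a fixed unit vector $e$. Two points of one piece satisfy $|\ip e{z'-z}|\le0.9\|z'-z\|$. So the piece is the graph of a Lipschitz function on a subset of $e^\perp$, and $Z$ is thin.

The time-$T$ flow map is a $C^1$ diffeomorphism of $\R^D$ onto an open set. Its inverse is locally Lipschitz, so the initializations of the family form a thin set. A countable union of thin sets is thin.
\end{proof}

\section{Omitted proof from Section~\ref{sec:nc}}

The monotonicity argument below is due to Lyu and Li \cite{lyuli} and is also used in \cite{ji}. We include it to cover arbitrary class sizes.

\begin{proof}[Proof of Corollary~\ref{cor}]
By Theorem~\ref{thm:main} we may assume that $\cL\to0$. Put $R=\|\theta\|$ and $\Lambda=-\log(e^{\cL}-1)$. All sums and minima run over the pairs $(i,j)$ with $j\ne y_i$. For these pairs, $\Lambda\le q_{ij}\le CR^2$. In particular $R\to\infty$. Since $\sum p_{ij}=\sum_i(1-e^{-\ell_i})\ge1-e^{-\cL}$, for large $t$ we have
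\begin{equation}\label{eq:margin}
2(1-e^{-\cL})\Lambda\le R\dot R=2\sum p_{ij}q_{ij}\le C\Lambda e^{-\Lambda},\qquad \dot\Lambda=\frac{g^2}{1-e^{-\cL}} .
\end{equation}
As $g\ge\dot R$, this gives $\dot\Lambda/\Lambda\ge2\dot R/R$. So $\Lambda/R^2$ is nondecreasing, and $\Lambda=\Theta(R^2)$.

By (T1), $\theta/R$ converges to a unit vector $\bar\theta$. By the previous paragraph, $\gamma=\min q_{ij}(\bar\theta)>0$. By (T3), $\dot\theta/\dot R\to\bar\theta$ as well. Since $\nabla q_{ij}$ is linear,
\[
\frac{\dot\theta}{\dot R}=\sum\lambda_{ij}\nabla q_{ij}(\theta/R),\qquad \lambda_{ij}=\frac{Rp_{ij}}{\dot R},\qquad \sum\lambda_{ij}\,q_{ij}(\theta/R)=\tfrac12 .
\]
The $\lambda_{ij}$ are therefore bounded, and they converge by (T1). If $q_{ij}(\bar\theta)>\gamma$, then by \eqref{eq:pq} $\lambda_{ij}$ is at most $Ce^{-cR^2}$ times the multiplier of a pair attaining $\gamma$, so it tends to $0$. Thus $\bar\theta/\sqrt\gamma$ is a KKT point of \eqref{eq:svm}.

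For the rates, $g/\dot R\to1$ and \eqref{eq:margin} give $\dot\Lambda=\Theta(\Lambda e^{-\Lambda})$. Hence $e^\Lambda/\Lambda=\Theta(t)$. So $\Lambda\sim\log t$ and $\cL\sim e^{-\Lambda}=\Theta(1/(t\log t))$.

Finally, work at the KKT point and let $i\in I_k$. Feasibility shows that $w_k\notin\conv\{w_j:j\ne k\}$, so $w_k$ is a vertex and $\delta_k>0$. The KKT conditions in the variable $h_i$ are those of the convex problem
\[
\min_h\ \tfrac12\|h\|^2\quad\text{s.t.}\quad\ip{w_k-w_j}h\ge1\ \text{ for all }j\ne k,
\]
so $h_i$ is its unique solution. Put $x=w_k-\pi_k$. The projection inequality gives $\ip x{w_k-w_j}\ge\delta_k^2$ for all $j\ne k$, so $x/\delta_k^2$ is feasible. Every feasible $h$ has $\ip xh\ge1$, and hence $\|h\|\ge1/\delta_k$. Therefore $h_i=x/\delta_k^2$.
\end{proof}

\section{Limitations and future directions}
We do not determine which KKT point is reached. In particular, we do not claim that it is a global or local minimizer of \eqref{eq:svm}. After separation the negative eigenvalues of the Hessian are $O(1/(t\log t))$, which is below the threshold of Theorem~\ref{thm:avoid}. A concrete next question is whether the limit is always the regular $K$-gon when $d=2$ and the classes are balanced.

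Our results depend on Theorem~\ref{thm:no}. They concern continuous time, and they give no bound on the time needed to leave a plateau. Finally, Lemma~\ref{lem:within} uses the fact that all features of a class follow the same convex potential. This fails when the features are coupled through a shared backbone. Theorem~\ref{thm:avoid} still applies to smooth networks of that kind, and it remains to find out for which of them an analogue of Theorem~\ref{thm:curv} holds.

\end{document}
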